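\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{fact}{Proposition}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Err}{Err}
\newcommand{\eps}{\varepsilon}

\title{The number of forward passes in Automatic Adjoint Differentiation
with quadrature rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many forward passes Automatic Adjoint Differentiation needs for the
gradient of $G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2$ when the expectations are
computed by quadrature. We find the exact minimal worst-case error, and an
algorithm attaining it, for every sequence of nodes. On $2^n$ Sobol' or good
lattice points, with $n$ large, one pass is exactly as accurate as any number of
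passes. For analytic periodic integrands one pass is not enough. For a scale of
spaces of entire functions we determine the sharp number of passes, which grows
from $3/2$ to $2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Automatic Adjoint Differentiation (AAD) is a standard way to obtain
sensitivities from a pricing simulation, see \cite{GG,CG}. A forward sweep $F$
takes the model parameters and a sample point $w$, computes the payoffs
$y=(y_1,\dots,y_m)$ and records a tape. While that tape is in memory, a reverse
sweep $R$ turns a \emph{seed} $\lambda\in\mathbb R^m$ into the derivatives of
$\langle\lambda,y\rangle$ with respect to all parameters.

Calibration to observed prices $C_i$ requires the gradient of
\[
G=\frac12\sum_{i=1}^m(Ey_i-C_i)^2 .
\]
Fix a parameter $x$ and put $z=y-C$ and $g=\partial y/\partial x$. Assuming as
usual that differentiation commutes with $E$, we have
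\begin{equation}\label{grad}
\frac{\partial G}{\partial x}=\langle Ez,Eg\rangle .
\end{equation}
The natural seed is the average of $z$, but by the time it is known the tapes are
gone. Goloubentsev and Lakshtanov \cite{GL}, following Fries \cite{Fries},
therefore run through the points twice, at a cost of $2\Cost(F)+\Cost(R)$ per
point. Brito, Goloubentsev and Goncharov \cite{BGG} reduce this to
$\Cost(F)+\Cost(R)$. Their seed is either the value of $z$ on the previous path
or the running mean of $z$. Their analysis uses the independence of the paths, as
does the work on related product estimators in \cite{GK,DWoS}.

Expectations are often computed on Sobol' points, lattices or Gaussian nodes, and
there these two seeds can fail. The first Sobol' coordinate is
$0,\frac12,\frac14,\frac34,\dots$. Let $y=x$ for $w<\frac12$ and $y=-x$
otherwise, with $C=0$ and $x=1$. Then $z(w_j)=g(w_j)=(-1)^{j-1}$. For an even
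number $N$ of points, two passes return the correct value $0$. The previous-path
seed returns $-1$, and the running mean returns $-(1+o(1))\log N/(2N)$.

\emph{Can the extra forward pass still be saved when the points are the nodes of
a quadrature rule?} To our knowledge this has not been studied. We show that the
answer depends on the smoothness of the integrands.
\begin{itemize}
\item For any sequence of nodes, the minimal error is the largest product of the
quadrature errors of an initial segment and of the remaining segment
(Proposition \ref{p1}).
\item For Sobol' and good lattice sequences in the usual spaces of finite
smoothness, the whole pass can be saved with no increase in the worst-case error
(Proposition \ref{p2}).
\item For analytic periodic integrands it cannot be saved in full, whatever the
nodes. If the Fourier coefficients decay like $\exp(-|k|^\theta)$ with
$\theta>1$, the number of passes needed is asymptotically
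$\min\{2,\,3\cdot2^{-1/\theta}\}$ (Proposition \ref{p3}).
\item Matching the order of an $n$-point Gaussian rule takes at least $(3n-1)/2$
forward sweeps, and the factor $3/2$ is sharp (Proposition \ref{p4}).
\end{itemize}

Several of our tools are classical. For bilinear algorithms, the formula of
Proposition \ref{p1} is a rank-one case of Arveson's distance formula
\cite{Arveson}. We give a direct proof, which yields the weights and also covers
adaptive seeds. The optimal algorithm is a reweighted sparse grid in the sense of
Smolyak \cite{Smolyak}, built from increments of optimal rules as in \cite{HL}.
The lower bounds use fooling functions, a method going back to Bakhvalov and
surveyed in \cite{KV}. Multilinear problems with no constraint on the order of
access are studied in \cite{Jackowski}, and limitations of nested rules for a
single integral in \cite{Patterson,Owen}.

We recall the worst-case setting for quadrature. Let $H$ be a real Hilbert space
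of functions of $w$ on which $E$ and all point evaluations are continuous. For a
finite set $S$ of nodes put
\[
e(S)=\max\{Ef:\ \|f\|_H\le1,\ f|_S=0\}.
\]
This number does not increase when $S$ grows. Projecting the representer of $E$
onto the span of the representers of the evaluations on $S$ gives the
\emph{optimal rule} on $S$, whose worst-case error is $e(S)$. We assume that the
components of $z$ lie in $H$ and those of $g$ in a second such space $H'$, with
errors $e'(S)$. The norm of a vector function is the Euclidean norm of the norms
of its components.\footnote{The usual spaces exclude general jumps, such as the
jump in the pathwise derivative of a call payoff. Such payoffs have to be
smoothed first.}

Section \ref{s2} contains three algorithms and the main results. Section \ref{s3}
works out an example, and Section \ref{s4} treats Gaussian rules. The proofs are
collected in Appendix \ref{proofs}.

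\section{Computing the gradient of $G$ on prescribed nodes}\label{s2}

A \emph{schedule} is a sequence of nodes $W=(w_1,\dots,w_N)$ fixed in advance.
Repetitions are allowed, so two passes over $n$ nodes form a schedule of length
$2n$. We write $W_{\le j}=\{w_1,\dots,w_j\}$ and
$W_{>j}=\{w_{j+1},\dots,w_N\}$.

At step $j$ an \emph{algorithm on $W$} runs $F$ and learns $z(w_j)$. It may then
run $R$ with a seed $\lambda_j$ and learn $\langle\lambda_j,g(w_j)\rangle$. After
that the tape is discarded. The seeds and the final output are arbitrary
deterministic functions of everything learned so far. The \emph{error} of the
algorithm is its largest deviation from \eqref{grad} over all $m$ and all $z,g$
of norm at most one.\footnote{Every pair $z,g$ occurs: take $y=C+z+xg$ at $x=0$.}
Let $\Err(W)$ be the infimum of the errors of all algorithms on $W$.

The seeds in our three algorithms depend only on $z$. One run therefore gives all
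components of the gradient, and the error bounds apply to each of them.

\subsection{First approach: arbitrary schedules}

Choose sets
\[
\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_N,\qquad
B_0\supseteq B_1\supseteq\dots\supseteq B_N=\emptyset
\]
with $A_j\subseteq W_{\le j}$ and $B_j\subseteq W_{>j}$. Let $Q_j$ be the optimal
rule on $A_j$ for $H$, and $Q'_j$ the optimal rule on $B_j$ for $H'$. Put
\[
u_j=e(A_j)^2,\qquad v_j=e'(B_j)^2,\qquad
\gamma=\max_{0\le j\le N}\sqrt{u_jv_j},\qquad
\Phi_{l,i}=(u_lv_i-\gamma^2)^+ .
\]
For $1\le l\le i\le N$ let $\Delta_l=Q_l-Q_{l-1}$, $\Delta'_i=Q'_{i-1}-Q'_i$ and
\[
c_{li}=\frac{\Phi_{l-1,i}-\Phi_{l,i}-\Phi_{l-1,i-1}+\Phi_{l,i-1}}
{(u_{l-1}-u_l)(v_i-v_{i-1})},
\]
with $c_{li}=0$ if the denominator vanishes. Our estimator is
\begin{equation}\label{est1}
\Est=\sum_{1\le l\le i\le N}c_{li}\,\langle\Delta_lz,\Delta'_ig\rangle .
\end{equation}
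The rule $\Delta_l$ uses only $w_1,\dots,w_l$, while
$\Delta'_ig=\sum_{j\ge i}b_{ij}\,g(w_j)$ for some numbers $b_{ij}$. Hence
\eqref{est1} can be computed as follows.

\begin{alg}\label{a1}
For $j=1,\dots,N$:
\begin{enumerate}
\item Run $F$ at $w_j$ and update the weighted sums $\Delta_lz$.
\item Run $R$ with $\lambda_j=\sum_{l\le i\le j}c_{li}b_{ij}\,\Delta_lz$ and add
the result to the output.
\end{enumerate}
The sweeps cost $N(\Cost(F)+\Cost(R))$.
\end{alg}

All the scalar weights depend only on the nodes and the spaces, so they are
computed once for a whole calibration. The next result is proved in Appendix
\ref{A1}.

\begin{fact}\label{p1}
The error of Algorithm \ref{a1} is at most $\gamma$. For every schedule,
\begin{equation}\label{product}
\Err(W)=\max_{0\le j\le N}\ e(W_{\le j})\,e'(W_{>j}).
\end{equation}
This value is attained by Algorithm \ref{a1} with $A_j=W_{\le j}$ and
$B_j=W_{>j}$. It remains a lower bound when $m$ is fixed at any value larger
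than $N$.
\end{fact}

In particular, two passes over a set $X$ achieve the error
\[
\Err_*(X)=\max\{e(X)\,e'(\emptyset),\ e(\emptyset)\,e'(X)\}.
\]
No method does better, even if it is given all values of $z$ and $g$ on $X$,
because it cannot detect the sign of a function that vanishes on $X$. The two
numbers in $\Err_*(X)$ are the terms $j=N$ and $j=0$ of \eqref{product}. Thus one
pass loses nothing exactly when no interior term exceeds both of them.

\subsection{Second approach: one pass on Sobol' and lattice points}\label{qmc}

Let $w$ be uniform on a compact metrizable abelian group. Attach to its
characters numbers $\sigma_\chi=\sigma_{\bar\chi}>0$ with
$\sum\sigma_\chi^2<\infty$, the trivial character getting the number $1$. Let
$H_\sigma$ be the space of real functions with
\[
\|f\|^2=\sum_\chi|\hat f(\chi)|^2/\sigma_\chi^2<\infty .
\]
Here $e(\emptyset)=1$. Call a sequence of nodes \emph{dyadic} if, for every $k$,
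its first $2^k$ terms form a subgroup $\Gamma_k$ of order $2^k$ and each
following block of $2^k$ terms is a coset of $\Gamma_k$. Say that it has
\emph{rate} $\alpha>1/2$ in $H_\sigma$ if
\begin{equation}\label{rate}
\sum_\chi\sigma_\chi^p<\infty\ \text{ for all }p>1/\alpha,
\qquad\text{and}\qquad e(\Gamma_k)=2^{-(\alpha+o(1))k}.
\end{equation}
In any dimension $d$ and for any $\alpha>1/2$ there are two standard examples.
\begin{itemize}
\item The Sobol' sequence in the Walsh space \cite{DP}. The group operation is
digitwise addition, and $\sigma_h=2^{-\alpha(\ell(h_1)+\dots+\ell(h_d))}$ for
$h\in\mathbb N_0^d$. Here $\ell$ counts binary digits and $\ell(0)=0$.
\item The good base $2$ lattice sequences of \cite{HN} in the Korobov space on
the torus, where $\sigma_h=\prod_i\max(1,|h_i|)^{-\alpha}$ for $h\in\mathbb Z^d$.
\end{itemize}

Let $H$ and $H'$ be spaces of this type in which a dyadic sequence has rates
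$\alpha$ and $\alpha'$. Fix $0<\beta<1/(2\max(\alpha,\alpha')+1)$, and put
$N=2^n$ and $J=2^{\lfloor\beta n\rfloor}$.

\begin{alg}\label{a2}
Let $W$ consist of the first $N$ nodes in their natural order. Run Algorithm
\ref{a1}, taking for $A_j$ an initial and for $B_j$ a final segment of $W$ with
the following lengths:
\[
\begin{array}{c|cccccc}
j&0&[1,J)&[J,N/2)&[N/2,N-J)&[N-J,N)&N\\ \hline
|A_j|&0&1&J&N/2&N-J&N\\
|B_j|&N&N-J&N/2&J&1&0
\end{array}
\]
At most five of the $\Delta_l$ are nonzero. So five running sums in
$\mathbb R^m$ suffice, and the cost is $N(\Cost(F)+\Cost(R)+O(m))$.
\end{alg}

Appendix \ref{A2} checks the two examples and proves the following.

\begin{fact}\label{p2}
For all sufficiently large $n$, the error of Algorithm \ref{a2} equals
$\Err_*(\Gamma_n)$.
\end{fact}

No node is visited twice, and no constant factor is lost. In the worst case the
algorithm is as accurate as the best method that knows the full Jacobian at
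every node.

\subsection{Third approach: one and a half passes}

When the errors decay geometrically or faster, the interior terms of
\eqref{product} matter. We study this on the circle $\mathbb R/\mathbb Z$, with
$H=H'=H_\sigma$ and weight $\sigma_k$ for the frequencies $\pm k$.

Let $T_0$ consist of $a$ equally spaced points, including $0$, and let $T_1$
consist of their midpoints. Write $M_0,M_1$ for the plain averages over these
sets, and put $M=(M_0+M_1)/2$ and $D=(M_0-M_1)/2$. Borrowing the idea of sample
splitting from statistics \cite{Schick}, we seed each half with the other:
\begin{equation}\label{est3}
\tfrac12\langle M_0z,M_1g\rangle+\tfrac12\langle M_1z,M_0g\rangle
=\langle Mz,Mg\rangle-\langle Dz,Dg\rangle .
\end{equation}
This is the two-pass value on $2a$ points minus a product of two small errors.

\begin{alg}\label{a3}
\leavevmode
\begin{enumerate}
\item Run $F$ on $T_0$ to obtain $M_0z$.
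\item Run $F$ and $R$ on $T_1$ with the seed $M_0z$. This also gives $M_1z$.
\item Run $F$ and $R$ on $T_0$ with the seed $M_1z$. Average all $2a$ results.
\end{enumerate}
The cost is $2a\left(\frac32\Cost(F)+\Cost(R)\right)$.
\end{alg}

Let $n(\eps)$ be the least size of a set $X$ with $e(X)\le\eps$. This is the
number of forward sweeps in one pricing. Let $N(\eps)$ be the least length of a
schedule with $\Err(W)\le\eps$. The ratio $N(\eps)/n(\eps)$ is the number of
forward passes that the gradient requires when the nodes, their order and the
seeds are all optimized. The following is proved in Appendix \ref{A3}.

\begin{fact}\label{p3}
As $\eps\to0$:
\begin{enumerate}
\item[(a)] if $\sigma_k=\max(1,k)^{-\alpha}$ with $\alpha>1/2$, then
$N(\eps)/n(\eps)\to1$;
\item[(b)] if $\sigma_k=\rho^{-k}$ with $\rho>1$, then
$1<\liminf N(\eps)/n(\eps)\le\limsup N(\eps)/n(\eps)\le3/2$;
\item[(c)] if $\sigma_k=1/k!$, then $N(\eps)/n(\eps)\to3/2$;
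\item[(d)] if $\sigma_k=\exp(-k^\theta)$ with $\theta>1$, then
$N(\eps)/n(\eps)\to\min\{2,\,3\cdot2^{-1/\theta}\}$.
\end{enumerate}
The least total cost of the sweeps is
$(1+o(1))\,n(\eps)\,(\kappa\Cost(F)+\Cost(R))$, where $\kappa=1$ in case (a),
$\kappa=3/2$ in case (c), and $\kappa=2$ in case (d) with
$\theta\ge\log2/\log(3/2)=1.709\ldots$
\end{fact}

So the cost formula of \cite{BGG} is the optimal one for Sobolev spaces. The cost
formula of \cite{GL} is the optimal one for the periodic Gaussian kernel, which
is the case $\theta=2$. In case (c), and in case (d) below the threshold,
Algorithm \ref{a3} uses asymptotically the fewest forward sweeps.

We have not determined the exact ratio in case (b), nor the ratio for
$0<\theta<1$. The lower bounds also need more payoffs than forward sweeps. This
is a mild condition in cases (b)--(d), where $N(\eps)=O(\log(1/\eps))$, but we
make no claim for fixed $m$ as $\eps\to0$.

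\subsection{Parallelizing the sweeps}

Suppose that $c$ nodes are processed at once, first by $F$ and then by $R$, as in
\cite{GL,BGG}. Our algorithms run unchanged, since a seed uses only forward
values from the current and earlier batches. The proof of Proposition \ref{p1}
also applies with a batch as one step. If $c$ divides $N$, it shows that the
minimal error is given by \eqref{product} with $j$ restricted to multiples of
$c$.

\section{A worked example}\label{s3}

On the circle take $H=H'$ with $\|f\|^2=(Ef)^2+\frac1{12}\int_0^1f'(w)^2\,dw$. A
function that vanishes at both ends of an interval of length $h$ satisfies the
sharp inequality $(\int f)^2\le\frac{h^3}{12}\int f'^2$ there. By the
Cauchy--Schwarz inequality, a nonempty set with cyclic gaps $h_i$ therefore has
\[
e(S)^{-2}=1+\Big(\sum_ih_i^3\Big)^{-1}.
\]
Table \ref{tab} lists the terms of \eqref{product} for eight equally spaced nodes
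in two orders. The terms for $j$ and $8-j$ agree.

\begin{table}[htp]
\centering
\begin{tabular}{|c||c|c|c|c|c||c|}
\hline
$8w_1,\dots,8w_8$&$j=0$&$j=1$&$j=2$&$j=3$&$j=4$&$\Err(W)$\\
\hline\hline
$0,4,2,6,1,5,3,7$&0.124&0.115&0.087&0.081&0.059&$1/\sqrt{65}$\\
\hline
$0,1,2,3,4,5,6,7$&0.124&0.115&0.154&0.187&0.200&$1/5$\\
\hline
\end{tabular}
\caption{The products $e(W_{\le j})e(W_{>j})$. Two passes give $1/\sqrt{65}$.}
\label{tab}
\end{table}

The first order is the dyadic one, and it loses nothing for every $N=2^n\ge8$.
Indeed, the inverse square of the $j$-th term is $1+N^2$ for $j=0$ and
$2+2N^3/(N+6)$ for $j=1$. It is at least $5(1+N^2/4)$ for $2\le j\le N/2$, and
the remaining terms follow by symmetry. In increasing order, each half of the
nodes leaves a gap longer than $1/2$. Then $\Err(W)>1/9$ however large $N$ is.

\section{Using Gaussian quadrature}\label{s4}

Now let $w$ be a real random variable with infinite support and finite moments,
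for instance a normal one. Two passes of the $n$-point Gaussian rule are exact
whenever $z$ and $g$ are polynomials of degree less than $2n$. A weaker
requirement is exactness whenever $\deg z+\deg g<2n$. These are the terms of
order less than $2n$ when \eqref{grad} is expanded in the size of the noise.
Appendix \ref{A4} settles both requirements.

\begin{fact}\label{p4}
Let $m>N$. If an algorithm on a schedule of length $N$ is exact for all
polynomials with $\deg z+\deg g<2n$, then $N\ge(3n-1)/2$. For the arcsine law
such an algorithm exists with $N\le(3n+3)/2$. If an algorithm is exact whenever
$\deg z<2n$ and $\deg g<2n$, then $N\ge2n-1$.
\end{fact}

The last bound is attained for every law, since the final tape of the first pass
can be reused. We do not know whether the factor $3/2$ is attainable for the
normal law.

\appendix
\section{Proofs of the Propositions}\label{proofs}

\subsection{Proof of Proposition \ref{p1}}\label{A1}

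\emph{Upper bound.} Let $r_l\in H$ represent $E-Q_l$ and let $r'_i\in H'$
represent $E-Q'_i$. Then $r_0$ and $r'_N$ represent $E$. The vectors $r_l$ are
the projections of $r_0$ onto the nested subspaces $\{f:f|_{A_l}=0\}$, and
similarly for the $r'_i$. Hence
\[
\langle r_l,r_k\rangle=\min(u_l,u_k),\quad
\langle r'_i,r'_k\rangle=\min(v_i,v_k),\quad Er_l=u_l,\quad Er'_i=v_i .
\]
If $\gamma>0$, define linear maps $U$ and $V$ into $L^2(0,\infty)$ by
\[
Ur_l=\frac{u_l}{\gamma}\,\mathbf 1_{[0,\gamma^2/u_l]},\qquad
Vr'_i=\mathbf 1_{[0,v_i]},
\]
with $Ur_l=0$ if $u_l=0$. Both maps preserve the Gram matrices.\footnote{For $U$
this is the computation behind the time inversion of Brownian motion.} So they
are well-defined isometries on the two spans. Extend them by zero on the
orthogonal complements. If $\gamma=0$, put $U=V=0$. The bilinear form
\[
\mathcal A(f,h)=Ef\,Eh-\gamma\,\langle Uf,Vh\rangle
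\]
satisfies $|\mathcal A(f,h)-Ef\,Eh|\le\gamma\|f\|\|h\|$. It depends only on the
projections of $f$ and $h$ onto the two spans, and
\[
\mathcal A(r_l,r'_i)=u_lv_i-\min(u_lv_i,\gamma^2)=\Phi_{l,i}.
\]
For $l\ge i$ we have $u_lv_i\le u_iv_i\le\gamma^2$, so $\Phi_{l,i}=0$. In
particular $\mathcal A(r_N,\cdot)=0$ and $\mathcal A(\cdot,r'_0)=0$.

The vectors $\phi_l=r_{l-1}-r_l$, together with $r_N$, are orthogonal and
generate the first span. The vectors $\phi'_i=r'_i-r'_{i-1}$, together with
$r'_0$, do the same for the second. Moreover
\[
\langle f,\phi_l\rangle=\Delta_lf,\quad\|\phi_l\|^2=u_{l-1}-u_l,\qquad
\langle h,\phi'_i\rangle=\Delta'_ih,\quad\|\phi'_i\|^2=v_i-v_{i-1}.
\]
The number $\mathcal A(\phi_l,\phi'_i)$ is the numerator of $c_{li}$ if $l\le i$,
and it is zero if $l>i$. Expanding $f$ and $h$ in these orthogonal systems gives
\[
\mathcal A(f,h)=\sum_{l\le i}c_{li}\,\Delta_lf\,\Delta'_ih .
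\]
Thus $\Est=\sum_{k=1}^m\mathcal A(z_k,g_k)$. By the Cauchy--Schwarz inequality it
differs from \eqref{grad} by at most $\gamma\|z\|\|g\|$.

\emph{Lower bound.} Fix an algorithm, an index $j$ and $m>N$. Let
$\lambda_1,\dots,\lambda_j$ be its first $j$ seeds on the input $z=g=0$, a
skipped reverse sweep counting as the seed $0$. Choose a unit vector
$\nu\in\mathbb R^m$ orthogonal to all of them. Let $f$ vanish on $W_{\le j}$ and
$h$ on $W_{>j}$, and consider the two inputs
\begin{equation}\label{fool}
z=f\nu,\qquad g=\pm h\nu .
\end{equation}
By induction on the step, for both inputs the first $j$ steps use the seeds
$\lambda_1,\dots,\lambda_j$ and observe only zeros. At the later steps $g$
vanishes and $z$ is the same for both. So the outputs agree, while the true
values are $\pm Ef\,Eh$. One of the two errors is at least $|Ef\,Eh|$. Taking
extremal $f$ and $h$ of norm at most one proves \eqref{product}. \qed

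\subsection{Proof of Proposition \ref{p2}}\label{A2}

\emph{Subgroups.} The errors in $H_\sigma$ are invariant under translation. For a
finite subgroup $\Gamma$ let $s(\Gamma)=\sum'\sigma_\chi^2$, where $\sum'$ runs
over the nontrivial characters that are trivial on $\Gamma$. The average of $f$
over $\Gamma$ is $Ef+\sum'\hat f(\chi)$. So it differs from $Ef$ by at most
$\sqrt{s(\Gamma)}\,(\|f\|^2-(Ef)^2)^{1/2}$. Equality holds for
$f=s(\Gamma)-\sum'\sigma_\chi^2\chi$, which vanishes on $\Gamma$. Therefore
\begin{equation}\label{subgroup}
e(\Gamma)^2=\frac{s(\Gamma)}{1+s(\Gamma)}<1 .
\end{equation}

\emph{The two examples.} The summability condition in \eqref{rate} is immediate.
Among the characters $(h,0,\dots,0)$ with $0\le h<2^{k+1}$, two agree on
$\Gamma_k$. Their quotient shows that $s(\Gamma_k)\ge2^{-2\alpha(k+1)}$. For
lattices, Hickernell and Niederreiter \cite{HN} prove that there are generating
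vectors with $s(\Gamma_k)\le k^{O(1)}2^{-2\alpha k}$ for all large $k$.

For the Sobol' sequence, each $\Gamma_k$ with $k\ge t$ is a digital
$(t,k,d)$-net, with $t$ depending only on $d$ \cite{DP}. So no $h\ne0$ with
$\sum\ell(h_i)\le k-t$ is trivial on $\Gamma_k$. If $L=\sum\ell_i>k-t$, then
$\{h:\ell(h_i)\le\ell_i\text{ for all }i\}$ is an $L$-dimensional space over
$\mathbb F_2$. It has a subspace of dimension $k-t$ in which only $0$ is trivial
on $\Gamma_k$. Hence at most $2^{L-k+t}$ of its elements are trivial on
$\Gamma_k$, and
\[
s(\Gamma_k)\le\sum_{L>k-t}(L+1)^{d-1}\,2^{L-k+t}\,2^{-2\alpha L}
=O(k^{d-1}2^{-2\alpha k}).
\]
By \eqref{subgroup}, both examples satisfy \eqref{rate}.

\emph{Removing a small subgroup.} Let $k=\lfloor\beta n\rfloor$. We claim that
\begin{equation}\label{remove}
e(\Gamma_n\setminus\Gamma_k)\le(1+o(1))\,e(\Gamma_n).
\end{equation}
Let $f$ vanish on $\Gamma_n\setminus\Gamma_k$, with $\|f\|\le1$, and let $\mu$ be
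its average over $\Gamma_n$. The group $\Gamma_n$ has $L=2^{n-k}$ characters
$\xi$ that are trivial on $\Gamma_k$. For each of them
\begin{equation}\label{alias}
\mu=\frac1N\sum_{w\in\Gamma_n}\overline{\xi(w)}f(w)
=\sum_{\chi:\ \chi|_{\Gamma_n}=\xi}\hat f(\chi).
\end{equation}
List all characters as $\chi_1,\chi_2,\dots$ in order of decreasing
$\sigma_\chi$. For $1/\alpha<p<2$, condition \eqref{rate} gives
$\sigma_{\chi_r}=O(r^{-1/p})$. Choose $L/2$ of the characters $\xi$ that are not
restrictions of any of $\chi_1,\dots,\chi_{L/2}$, and add up \eqref{alias} for
these. No $\chi$ occurs twice, so
\[
\frac L2|\mu|\le\sum_{r>L/2}|\hat f(\chi_r)|
\le\Big(\sum_{r>L/2}\sigma_{\chi_r}^2\Big)^{1/2}=O(L^{1/2-1/p}).
\]
Since $L\ge N^{1-\beta}$, we obtain
\[
|Ef|\le\sqrt{s(\Gamma_n)}+|\mu|
\le(1+o(1))\,e(\Gamma_n)+O\big(N^{-(1-\beta)(1/2+1/p)}\big).
\]
The choice of $\beta$ gives $(1-\beta)(1/2+\alpha)>\alpha$. For $p$ close to
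$1/\alpha$ the last term is therefore $o(e(\Gamma_n))$. This proves
\eqref{remove}. The same bound holds in $H'$, and with $\Gamma_k$ replaced by any
of its cosets in $\Gamma_n$.

\emph{Conclusion.} The first and last columns of the table in Algorithm \ref{a2}
contribute $e'(\Gamma_n)$ and $e(\Gamma_n)$ to $\gamma$. By \eqref{subgroup} and
\eqref{remove}, for large $n$ the second column contributes
\[
e(\Gamma_0)\,e'(\Gamma_n\setminus\Gamma_k)
\le(e(\Gamma_0)+o(1))\,e'(\Gamma_n)<e'(\Gamma_n).
\]
By \eqref{rate}, the third contributes
\[
e(\Gamma_k)\,e'(\Gamma_{n-1})=N^{-\beta\alpha-\alpha'+o(1)}=o(e'(\Gamma_n)).
\]
Exchanging the roles of $H$ and $H'$ shows that the fourth and fifth contribute
less than $e(\Gamma_n)$. So $\gamma=\Err_*(\Gamma_n)$ for large $n$. The error is
at most this number by Proposition \ref{p1}, and no method on $\Gamma_n$ has a
smaller error. \qed

\subsection{Proof of Proposition \ref{p3}}\label{A3}

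\emph{Step 1: a single integral.} Write $\zeta=\exp(2\pi iw)$. Let $f$ be a
Laurent polynomial in $\zeta$ with exponents in $[-r,r]$ that vanishes on $S$.
Its real and imaginary parts vanish on $S$, and $\sigma_k$ is nonincreasing, so
\begin{equation}\label{basic}
|Ef|\le e(S)\,\|f\|_2/\sigma_r ,
\end{equation}
where $\|\cdot\|_2$ is the $L^2$ norm on the circle. For a schedule $W$ put
$\zeta_l=\exp(2\pi iw_l)$ and $p_j(\zeta)=\prod_{l\le j}(1-\bar\zeta_l\zeta)$.
Let $P(a,b)$ be the modulus of the coefficient of $\zeta^a$ in $p_{a+b}$.
Applying \eqref{basic} to $\zeta^{-a}p_{a+b}$ gives
\begin{equation}\label{coef}
P(a,b)\le e(W_{\le a+b})\,\|p_{a+b}\|_2/\sigma_{\max(a,b)} .
\end{equation}
Some coefficient of $p_j$ has modulus at least $\|p_j\|_2/\sqrt{j+1}$. Hence
every set $S$ of at most $j$ nodes satisfies
\begin{equation}\label{single}
e(S)\ge\sigma_j/\sqrt{j+1}.
\end{equation}
In the other direction, $s(T_0)=2\sum_{r\ge1}\sigma_{ra}^2=O(\sigma_a^2)$ in all
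four cases, so $e(T_0)=O(\sigma_a)$.

In cases (b)--(d) put $\psi(k)=-\log\sigma_k$, and set $\theta=1$ in (b) and (c).
Then
\begin{equation}\label{psi}
\psi(n(\eps))\sim\log(1/\eps),\qquad
\psi(k)=\big((k/N)^\theta+o(1)\big)\psi(N)\quad(N\to\infty).
\end{equation}
The first relation follows from the two bounds just proved. The second holds
uniformly for bounded $k/N$, by Stirling's formula in case (c).

\emph{Step 2: upper bounds and case (a).} By \eqref{product},
$n(\eps)\le N(\eps)\le2n(\eps)$. A schedule that visits a set $Y$, then a set
$X$, then $Y$ again has $\Err(W)\le\max\{e(X),e(Y)^2\}$. So
\[
N(\eps)\le n(\eps)+2n(\sqrt\eps).
\]
In case (a), Step 1 shows that $n(\sqrt\eps)=O(\eps^{-1/(2\alpha)})$ and that
$n(\eps)$ is at least of order $\eps^{-1/(\alpha+1/2)}$. Since
$2\alpha>\alpha+1/2$, this proves (a).

In cases (b)--(d) we have $\sigma_{2a}\le\sigma_a^2$. The functionals $M-E$ and
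$D$ have norms $O(\sigma_{2a})$ and $O(\sigma_a)$. By \eqref{est3}, Algorithm
\ref{a3} has error $O(\sigma_a^2)$. By \eqref{psi} it reaches the error $\eps$
with $a\sim2^{-1/\theta}n(\eps)$, using $3a$ forward sweeps. This gives all the
upper bounds.

\emph{Step 3: some long initial segment is inefficient.} Let $N=2K$. We claim
that there is $j\in[K,N]$ with
\begin{equation}\label{bad}
e(W_{\le j})\ge4^{-N}\sigma_{\lceil j/2\rceil}.
\end{equation}
Comparing coefficients in $p_{j+1}=(1-\bar\zeta_{j+1}\zeta)p_j$ gives, for
$a+b<N$,
\begin{align*}
P(a,b)&\le P(a-1,b+1)+P(a,b+1)&&\text{if }a\ge b+2,\\
P(a,b)&\le P(a+1,b-1)+P(a+1,b)&&\text{if }b\ge a+2 .
\end{align*}
In each term on the right $|a-b|$ has decreased, $\max(a,b)$ has not increased,
and $a+b$ has not decreased. Start from a largest coefficient of $p_K$ and apply
these inequalities until $|a-b|\le1$ in every term. Throughout we have
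$\max(a,b)\le K$, so $a+b<N$ whenever $|a-b|\ge2$. The process takes at most $K$
rounds and produces at most $2^K$ terms. One of them satisfies
\[
P(a,b)\ge2^{-K}\|p_K\|_2/\sqrt{K+1},\qquad
j=a+b\in[K,N],\qquad\max(a,b)=\lceil j/2\rceil .
\]
Since $\|p_j\|_2\le2^K\|p_K\|_2$, inequality \eqref{coef} gives \eqref{bad}.

\emph{Step 4: lower bounds in cases (c) and (d).} Appending a node cannot
increase $\Err(W)$, so we may assume that $N$ is even. Apply Step 3 to $W$ and to
its reversal, obtaining indices $j$ and $j'$. As $H=H'$, reversal does not change
\eqref{product}, and we may assume $j\ge j'$.

Since $N-j\le N/2\le j'$, the set $W_{>j}$ is contained in the last $j'$ nodes.
So $e(W_{>j})\ge4^{-N}\sigma_{\lceil j'/2\rceil}\ge4^{-N}\sigma_{\lceil
j/2\rceil}$. Also $e(W_{>j})\ge4^{-N}\sigma_{N-j}$ by \eqref{single}. Therefore
\[
\Err(W)\ge16^{-N}\,\sigma_{\lceil j/2\rceil}\,
\max\{\sigma_{\lceil j/2\rceil},\sigma_{N-j}\}.
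\]
In cases (c) and (d) we have $N=o(\psi(N))$. With $\tau=j/N\in[1/2,1]$, relation
\eqref{psi} yields
\[
\log\frac1{\Err(W)}\le
\Big((\tau/2)^\theta+\min\{\tau/2,1-\tau\}^\theta+o(1)\Big)\psi(N),
\]
uniformly over all schedules of length $N$. The function of $\tau$ on the right
is increasing on $[1/2,2/3]$ and convex on $[2/3,1]$. Its maximum is therefore
\[
\max\{2\cdot3^{-\theta},2^{-\theta}\}=\kappa^{-\theta},\qquad
\kappa=\min\{2,\,3\cdot2^{-1/\theta}\}.
\]
So $\psi(N(\eps))\ge(\kappa^\theta-o(1))\,\psi(n(\eps))$, and \eqref{psi} gives
$\liminf N(\eps)/n(\eps)\ge\kappa$.

\emph{Step 5: the lower bound in case (b).} Here the factor $16^{-N}$ is not
negligible, and we argue differently. Suppose that the lower limit is $1$. Then
there are schedules with $N\to\infty$ and $\Err(W)\le\rho^{-N}2^{o(N)}$. Put
$b=\lfloor N/5\rfloor$, $K=N-b$ and $q=p_N/p_K$. By \eqref{product} and
\eqref{single},
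\begin{equation}\label{three}
e(W_{\le N})\le\rho^{-N}2^{o(N)},\qquad
e(W_{\le K})\le\rho^{-K}2^{o(N)},\qquad
e(W_{>K})\le\rho^{-b}2^{o(N)} .
\end{equation}

Let a largest coefficient of $q$ have index $i$. Applying \eqref{basic} to
$\zeta^{-i}q$ gives $(b+1)^{-1/2}\le e(W_{>K})\rho^{\max(i,b-i)}$, so
$\min(i,b-i)=o(N)$. The modulus of that coefficient is at most
$\binom bi=2^{o(N)}$. Hence $\Lambda=\max_{|\zeta|\le1}|q|=2^{o(N)}$.

The polynomial $q$ has no zeros in the open unit disc, and $q(0)=1$. Harnack's
inequality for $\log(\Lambda/|q|)$ gives $|1/q|\le\Lambda^{2r/(1-r)}$ on
$|\zeta|=r$. By Cauchy's estimate, the Taylor coefficients of $1/q$ of index at
most $N$ are bounded by $r^{-N}2^{o(N)}$ for each fixed $r<1$. They are therefore
bounded by $2^{o(N)}$.

Let a largest coefficient of $p_K$ have index $a$. The roots of $p_K$ lie on the
unit circle, so its coefficients of indices $a$ and $K-a$ have equal moduli, and
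we may take $a\ge K/2$. Put $h=a-\lceil K/2\rceil$, and let $q_1$ consist of the
terms of degree less than $h$ in the Taylor series of $1/q$. Then
$1=qq_1+\zeta^hq_2$, where $q_2$ is a polynomial of degree at most $b$ with
$|q_2|\le2^{o(N)}$ on the circle. Write
\[
\zeta^{-a}p_K=f_1+f_2,\qquad f_1=\zeta^{-a}p_Nq_1,\qquad
f_2=\zeta^{-\lceil K/2\rceil}p_Kq_2 .
\]
The function $f_2$ vanishes on $W_{\le K}$ and has exponents of modulus at most
$K/2+b\le K$. The function $f_1$ vanishes on $W_{\le N}$. Being equal to
$\zeta^{-a}p_K-f_2$, it has exponents in $[-K,K]$. Both have $L^2$ norm at most
$2^{o(N)}\|p_K\|_2$. Since $|E(f_1+f_2)|\ge\|p_K\|_2/\sqrt{K+1}$, inequalities
\eqref{basic} and \eqref{three} give
\[
1\le2^{o(N)}\big(\rho^{K-N}+\rho^{b-K/2}\big)=2^{o(N)}\rho^{-N/5},
\]
which is false for large $N$.

\emph{Step 6: the cost.} Let an algorithm have error at most $\eps$. Let $Y$ be
the set of nodes where it runs $R$ on the input $m=1$, $z=1$, $g=0$. It gives the
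same output for every $g$ that vanishes on $Y$, so $e(Y)\le\eps$. Thus at least
$n(\eps)$ reverse sweeps are needed. In the three cases listed, the optimal
number of forward sweeps is achieved together with $(1+o(1))n(\eps)$ reverse
sweeps. For this use the schedule of Step 2, Algorithm \ref{a3}, and the two-pass
algorithm on equally spaced nodes, respectively. \qed

\subsection{Proof of Proposition \ref{p4}}\label{A4}

For a finite set $S$ let $\delta(S)$ be the least degree of a polynomial that
vanishes on $S$ and has nonzero expectation. Put
$\omega_S(w)=\prod_{s\in S}(w-s)$. Then $\delta(\emptyset)=0$, and
$\delta(S)\le2|S|$ because $E\omega_S^2>0$. The inputs \eqref{fool}, with
polynomials $f$ and $h$, show that the first exactness requirement forces
\begin{equation}\label{cut}
\delta(W_{\le j})+\delta(W_{>j})\ge2n\qquad(0\le j\le N).
\end{equation}
The case $j=N$ shows that there is a first index $t$ with
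$\delta(W_{\le t})\ge2n$. We have $t\ge n$. Put $S=W_{\le t-1}$.

We claim that $E\omega_S\ne0$, an observation familiar from the theory of nested
rules \cite{Patterson}. Choose a polynomial $\omega_Sr$ of degree less than $2n$
with nonzero expectation. If $E\omega_S=0$, then $\omega_S\cdot(r-r(w_t))$ has
the same expectation and vanishes on $W_{\le t}$. This contradicts the choice
of $t$.

Hence $\delta(S)\le t-1$, and \eqref{cut} with $j=t-1$ gives
\[
2n\le(t-1)+2(N-t+1)\le2N-n+1 .
\]
This is the first bound.

For the arcsine law write $w=\cos2\pi u$ with $u$ uniform on the circle, and use
\eqref{est3} with $a=n$. The rule $M$ is exact below degree $2n$, and $D$
vanishes below degree $n$. If $\deg z+\deg g<2n$, one of the two degrees is less
than $n$, so \eqref{est3} is exact. The images of $T_0$ and $T_1$ in the variable
$w$ are disjoint and have $n+1$ points in total. Formula \eqref{est3} is
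symmetric in the two sets, so we may visit the smaller image twice and the other
once. This takes at most $3(n+1)/2$ forward sweeps.

Finally, suppose that the algorithm is exact whenever both degrees are less than
$2n$. Then $N\ge n$ by the first bound. Since $\delta(W_{\le n-1})<2n$, the
inputs \eqref{fool} with $j=n-1$ force $\delta(W_{>n-1})\ge2n$. Therefore
$N-n+1\ge n$. \qed

\end{document}
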